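\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{A Direct Proof of the Schedulability Test for Dynamic Budget Management in Uniprocessor Mixed-Criticality Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the dynamic mixed-criticality (MC) model of Gu and Easwaran, high-criticality tasks share one budget before the mode-switch, and low-criticality tasks keep a fixed fraction of their service after it. The main theorem for this model is a utilization-based sufficient test for dual-criticality, implicit-deadline sporadic tasks on a preemptive uniprocessor. Its known proof reproduces each run in a system with static budgets, and then invokes two theorems about the EDF-VD scheduler. In this paper we prove the same test directly, using no earlier scheduling result. We show that the work leading up to a deadline miss can be charged to three time intervals, and we count how many jobs of each task fit into each interval. This one count covers misses in both modes. It needs no second task system, no minimal set of jobs, and no proof that virtual deadlines are met.
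\end{abstract}

\section{Introduction}

Safety-critical systems often run functions of unequal importance on one processor. In the mixed-criticality (MC) model that grew out of the work of Vestal~\cite{Ves07}, each task has either high criticality (HC) or low criticality (LC). The system starts in the LC mode, where every HC task has an optimistic budget. A job that needs more causes a switch to the HC mode, where LC tasks lose their service. When these budgets are fixed offline we speak of the \textbf{static model}.

Gu and Easwaran~\cite{GE16} introduced a \textbf{dynamic model}, in which only the total budget of the HC tasks is fixed. Their runtime strategy MEBA divides this total among the jobs as they execute. Their scheduler EDF-UVD preserves a prescribed fraction of each LC job across the mode-switch. Their main theorem is a sufficient schedulability test for this combination, for implicit-deadline sporadic tasks on \textbf{a preemptive uniprocessor}.

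\textbf{Motivation.} The test amounts to two linear inequalities in a deadline scaling factor, but its proof has several layers. It characterizes the mode-switch instant of MEBA~\cite[Lemma~1]{GE16}. It then builds a static task system from the run under study, and shows that this system can reproduce the run and its mode-switch~\cite[Lemma~3]{GE16}. Finally it invokes the analysis of EDF-VD (Earliest Deadline First with Virtual Deadlines) by Baruah et al.~\cite[Theorems~1 and~2]{BBA12}. The reason why deadlines are met lies in this last layer, which has a separate argument for each mode.

\textbf{Contributions.} We replace these layers with one elementary invariant and one count.

\textbf{1)~Direct proof of the test (Section~\ref{sec:test})}: We prove the theorem of~\cite{GE16}, over its whole range of scaling factors, by inspecting the given schedule alone. The main step is to pay for guaranteed work in two installments. A base amount goes to every job in a long interval, and the remainder goes only to jobs in a short one. The same formula then serves for every task and for misses in either mode.

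\textbf{2)~What the test needs from MEBA (Sections~\ref{sec:meba} and~\ref{sec:test})}: The proof uses only a bound on execution in the LC mode, together with the rule that the HC mode ends only at an idle instant. The cause of the mode-switch plays no role. As a result, the two EDF-VD theorems used in~\cite{GE16} follow from the same count.

\section{Related Work}
\label{sec:related}

The analyses of EDF with virtual deadlines that are relevant here are of two kinds.

\textbf{1)} Utilization-based analyses follow Baruah et al.~\cite{BBA12,BBA15}. In~\cite{BBA12}, the LC mode is settled first, using the EDF utilization bound~\cite{LL73}. For the HC mode, the authors pass to a minimal set of jobs that causes a miss, and use its minimality repeatedly to bound the execution of each task. LC and HC tasks are bounded separately, and the bound for HC tasks has two cases. This pattern has been adapted to reduced LC budgets~\cite{Liu16} and to per-task mode-switches~\cite{Chen18}. The only earlier proof we know of the theorem considered here is the reduction to~\cite{BBA12} given in~\cite{GE16}.

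\textbf{2)} Demand-based analyses~\cite{EkYi12,Eas13,Zhang14} examine many interval lengths in order to accept more static task systems. They lead to different tests. A shared overrun budget, managed differently from MEBA, is studied by Hu et al.~\cite{Hu16}.

Our proof is closest to that of~\cite{BBA12}. The threshold $v=a+x(d-a)$ used below and the form of the final inequality come from that paper, and the horizon $v/x$ occurs in one of its cases. Extending an interval backwards from a miss is the classical EDF technique~\cite{LL73,BMR90}. The division of LC jobs into two parts and the invariant behind Lemma~\ref{lem:budget} are from~\cite{GE16}, and we name the parts as in imprecise computation~\cite{Liu91}.

What we add is the choice of two adjacent maximal intervals, and the payment in two installments. The former removes the minimal job set and the separate theorem for the LC mode. The latter removes the case analysis for HC tasks. Avoiding a minimal job set is particularly useful under MEBA, where deleting one job can change the budgets of the others and move the mode-switch.

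\section{Dynamic MC Task and Scheduling Model}
\label{sec:model}

This section restates the model of~\cite{GE16}.

\subsection{Task model}

A finite set $\tau$ of tasks $\tau_i=(T_i,C_i,L_i)$, with $L_i\in\{LC,HC\}$, runs on one preemptive processor. Releases of $\tau_i$ are at least $T_i$ apart. A job released at $r$ needs at most $C_i$ units of execution and has deadline $r+T_i$. We call $[r,r+T_i)$ its \emph{window}. The windows of one task are disjoint, so \emph{an interval of length $\ell$ contains at most $\ell/T_i$ windows of $\tau_i$}.

Let $\tau_L$ and $\tau_H$ be the sets of LC and HC tasks, and let $U_L$ and $U_H$ be the sums of $C_i/T_i$ over these sets. The budget of $\tau_i$ in the HC mode is $B_i^H=C_i$ for a HC task, and $B_i^H=\alpha_iC_i$ with $\alpha_i\in[0,1]$ for a LC task. There are two system service levels $\alpha^*,\beta^*\in[0,1]$. The first satisfies $\alpha^*U_L=\sum_{\tau_i\in\tau_L}\alpha_iC_i/T_i$. The second is the fraction of $U_H$ that the HC tasks share in the LC mode.

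\begin{definition}[Parts of a Job]
The first $B_i^H$ units of a job of $\tau_i$, or the whole job if it is shorter, form its \emph{mandatory part}. Whatever remains is its \emph{optional part}. Both parts have the release time, deadline and window of the job, and empty parts are ignored. A part is \emph{pending} from its release up to, but not including, the instant at which it completes or is dropped.
\end{definition}

Optional parts are dropped at a switch to the HC mode, and also when released in that mode. Mandatory parts are never dropped. An \emph{idle instant} is one at which no part released earlier is pending, and a \emph{busy interval} lasts from one idle instant until the next, if any. The system returns to the LC mode only at an idle instant.

\begin{definition}[MC-Schedulable]
\label{def:sched}
A part \emph{misses} its deadline $d$ if it is incomplete at $d$ and was not dropped before $d$. A task system is \emph{MC-schedulable} by an algorithm if no part misses its deadline in any run.
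\end{definition}

Thus HC jobs are always served in full. A LC job is always served up to $\alpha_iC_i$, and is served in full unless the HC mode intervenes. The definition in~\cite{GE16} is worded in terms of the mode in which a deadline falls. We read it as the proof there does: dropped work is not owed again if the LC mode resumes before its deadline. The following example shows that this reading is necessary.

\begin{example}
Take one task $(10,5,LC)$ and two tasks $(10,4,HC)$, as in~\cite[Example~3]{GE16}. This system passes the test of Section~\ref{sec:test} with $\alpha^*=0$, $\beta^*=0.25$ and $x=0.4$. Let each task release a job of full length at time $0$. The HC jobs cause a mode-switch and finish by time $8$, when the LC mode resumes. The deadline of the LC job then falls in the LC mode, but no scheduler can supply $13$ units by time $10$.
\end{example}

We abbreviate the optional utilization, and the mandatory utilization in each mode, as follows.
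\begin{align*}
U_O&=(1-\alpha^*)U_L=\textstyle\sum_{\tau_i\in\tau}(C_i-B_i^H)/T_i,\\
U_M^H&=U_H+\alpha^*U_L=\textstyle\sum_{\tau_i\in\tau}B_i^H/T_i,\\
U_M^L&=\beta^*U_H+\alpha^*U_L.
\end{align*}

\subsection{Runtime strategy for the shared budget}
\label{sec:meba}

MEBA (Maximum Execution-based Budget Allocation) keeps a record $e_i^m$ for each HC task $\tau_i$. This is the largest execution that one job of $\tau_i$ has received in the LC mode since the records were last set to zero. They are zero initially and are reset only at idle instants. Whenever a job of HC task $\tau_i$ is dispatched in the LC mode, its budget becomes
\[
b_i=T_i\Big(\beta^*U_H-\sum_{\tau_j\in\tau_H\setminus\{\tau_i\}}e_j^m/T_j\Big).
\]
If its total execution reaches $b_i$ and it is incomplete, the system switches to the HC mode. In~\cite{GE16} a record is written when a job leaves the processor. Updating it continuously gives the same budgets, because $b_i$ depends only on tasks that are not running.

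\begin{lemma}[Execution in the LC mode]
\label{lem:budget}
Suppose the mode is LC at all times of a busy interval before $t^*$. For each $\tau_i\in\tau$, let $c_i\in[0,B_i^H]$ be the largest execution that one mandatory part of $\tau_i$ receives in this period, with $c_i=0$ if none executes. Then
\begin{equation}
\label{eq:budget}
U_c:=\sum_{\tau_i\in\tau}c_i/T_i\le U_M^L.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The inequality $\sum_{\tau_j\in\tau_H}e_j^m/T_j\le\beta^*U_H$ holds when the records are zero. While HC task $\tau_i$ runs, only $e_i^m$ can change, and the inequality says $e_i^m\le b_i$. It is therefore preserved, since the LC mode ends before the job exceeds $b_i$. Now use $c_i\le e_i^m$ for HC tasks and $c_i\le\alpha_iC_i$ for LC tasks.
\end{IEEEproof}

\subsection{EDF-UVD scheduling strategy}

EDF-UVD (EDF with Universal Virtual Deadlines) has a factor $x\in[0,1]$. A part of $\tau_i$ released at $r$ has the following \emph{key}.
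\begin{itemize}
\item In the LC mode, a mandatory part has key $r+xT_i$ (its virtual deadline), and an optional part has key $r+T_i$.
\item In the HC mode, only mandatory parts are pending, and the key is $r+T_i$.
\end{itemize}
The processor always runs a pending part with the smallest key, if any part is pending. Since $x\le1$, this agrees with running the two parts of a job in order. Ties between jobs may be broken in any way.

The difficulty in the analysis is that the two modes can rank the same jobs differently.

\begin{example}
Let $x=1/2$, and let two HC jobs have windows $[0,12)$ and $[4,10)$. Their keys in the LC mode are $6$ and $7$. The first job can therefore delay the second, although its window ends after time $10$. However, any job released at $r\ge0$ with key at most $7$ has its window inside $[0,7/x)=[0,14)$. We will count such jobs in the longer interval, but pay there only for their execution in the LC mode.
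\end{example}

\section{Schedulability Test}
\label{sec:test}

We now prove Theorem~1 of~\cite{GE16}. Its denominators are implicitly positive, and we make this explicit.

\begin{theorem}
\label{th:main}
Let $\tau$ be a dynamic MC task system with service levels $\alpha^*$ and $\beta^*$, for which the denominators below are positive. Suppose that
\begin{equation}
\label{eq:test}
(1-\alpha^*)(1-\beta^*)\ge\frac{U_H+U_L-1}{U_LU_H},
\end{equation}
and that the factor $x\in[0,1]$ satisfies
\begin{equation}
\label{eq:range}
\frac{\beta^*U_H+\alpha^*U_L}{1-(1-\alpha^*)U_L}\le x\le\frac{1-U_H-\alpha^*U_L}{(1-\alpha^*)U_L}.
\end{equation}
Then $\tau$ is MC-schedulable (Definition~\ref{def:sched}) by MEBA and EDF-UVD on a preemptive uniprocessor.
\end{theorem}
\begin{IEEEproof}
Assume $x>0$; the endpoint $x=0$ is treated at the end. Equation~\eqref{eq:range} then says
\begin{equation}
\label{eq:two}
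U_O+U_M^L/x\le1\quad\mbox{and}\quad xU_O+U_M^H\le1.
\end{equation}
Suppose some deadline is missed. Let $d$ be the earliest one, and let $J$ be a part that misses it, chosen to be mandatory if possible. We disregard everything that precedes the last idle instant before $d$. There is then a $t^*\le d$ such that the mode is LC before $t^*$ and HC in $[t^*,d)$, where $t^*=d$ if no switch occurs. Take $c_i$ and $U_c$ from Lemma~\ref{lem:budget}.

\textbf{Two intervals.} Call a mandatory part \emph{urgent} if its deadline is at most $d$ and it has not completed by $t^*$ (it may be released after $t^*$). We go back from $d$ in two steps, either of which may have length zero.
\begin{itemize}
\item Let $[a,d)$ be the longest interval ending at $d$ in which some urgent part is pending at every instant. Put
\[
v=a+x(d-a).
\]
\item Let $[t_0,a)$ be the longest interval ending at $a$ in which, at every instant, the mode is LC and some part with key at most $v$ is pending.
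\end{itemize}
We place the origin of time at $t_0$, so that $0\le a\le d$.

\textbf{Locating the windows.} Consider any $t\in[0,d)$.

If the mode at $t$ is HC, then $t\ge a$, so an urgent part is pending. The processor therefore runs a mandatory part with deadline at most $d$. This part is itself urgent, so by the maximality of $[a,d)$ it was not released before $a$. Its window lies in $[a,d)$.

If the mode at $t$ is LC, then a part with key at most $v$ is pending. For $t<a$ this holds by definition. For $a\le t<t^*$, take an urgent part pending at $a$, say of task $\tau_k$. By maximality it was released at $a$, so its key is $a+xT_k\le v$, and being urgent it is still pending at $t$. Hence the processor runs a part with key at most $v$, say of task $\tau_i$. This part has been pending in the LC mode since its release $r$, so $r\ge0$ by the maximality of $[0,a)$. If it is optional, its window lies in $[0,v)$. If it is mandatory, its window lies in $[0,v/x)$, because
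\[
r+T_i\le(r+xT_i)/x\le v/x.
\]

Next consider $J$, which is pending throughout its window. If $J$ is mandatory, it is urgent, and its window lies in $[a,d)$. If $J$ is optional, then $t^*=d$, and by the choice of $J$ no part is urgent. Then $a=v=d$ and $J$ has key $v$, so its window lies in $[0,v)$.

\textbf{Counting.} Give each part of $\tau_i$ an allowance, equal to the sum of the amounts in all rows below that apply to it. The last column bounds the total of the row over all tasks, by counting windows.
\begin{center}
\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Part & Window in & Amount & Total at most\\
\hline
optional & $[0,v)$ & $C_i-B_i^H$ & $U_O\,v$\\
\hline
mandatory & $[0,v/x)$ & $c_i$ & $U_c\,v/x$\\
\hline
mandatory & $[a,d)$ & $B_i^H-c_i$ & $(U_M^H-U_c)(d-a)$\\
\hline
\end{tabular}
\end{center}

Since $v/x=a/x+(d-a)\ge d$, a part in the third row is also in the second, and its allowance is $B_i^H$. So a part in the first or third row is allowed at least its whole demand. Any other part that runs in $[0,d)$ is in the second row and runs there only in the LC mode, hence for at most $c_i$ units.

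Thus the processor is busy throughout $[0,d)$, and no part exceeds its allowance in that interval. The part $J$ is in the first or third row and is incomplete, so it uses strictly less than its allowance. Therefore
\begin{align*}
d&<U_O\,v+U_c\,v/x+(U_M^H-U_c)(d-a)\\
&=\left(U_O+U_c/x\right)a+\left(xU_O+U_M^H\right)(d-a)\\
&\le a+(d-a)=d,
\end{align*}
where the last inequality uses Equations~\eqref{eq:budget} and~\eqref{eq:two}. This is a contradiction.

If $x=0$, Equation~\eqref{eq:range} gives $U_M^H\le1$ and $U_M^L=0$, so every $c_i$ is $0$. Repeat the argument with $[0,\infty)$ in place of $[0,v/x)$. The second row now has total $0$, and since $U_O\le1$ we obtain $d<U_O\,a+U_M^H(d-a)\le d$.
\end{IEEEproof}

\textbf{Role of Equation~\eqref{eq:test}.} This condition says exactly that the range in Equation~\eqref{eq:range} is not empty. Indeed, $U_M^LU_O\le(1-U_O)(1-U_M^H)$ rearranges to
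\[
U_O\,(U_M^H-U_M^L)\ge U_O+U_M^H-1,
\]
and we have $U_M^H-U_M^L=(1-\beta^*)U_H$ and $U_O+U_M^H=U_L+U_H$.

\textbf{Other mode-switch rules.} For $x\in(0,1]$, the proof shows that Equation~\eqref{eq:two} suffices under any rule that maintains Equation~\eqref{eq:budget} and leaves the HC mode only at idle instants. For instance, let every $\alpha_i$ be $0$, so that EDF-UVD becomes EDF-VD, and switch mode when a HC job needs more than a fixed budget $C_i^L\le C_i$. Then Equation~\eqref{eq:budget} holds with $U_M^L=\sum_{\tau_i\in\tau_H}C_i^L/T_i$. Equation~\eqref{eq:two} becomes $U_L+U_M^L/x\le1$ and $xU_L+U_H\le1$, which is the test given by Theorems~1 and~2 of~\cite{BBA12}.

\section{Conclusion}

We gave a self-contained proof of the test of Gu and Easwaran for dual-criticality, implicit-deadline sporadic tasks under MEBA and EDF-UVD on a preemptive uniprocessor. The time before a supposed miss is divided into two adjacent intervals. After one count of job windows, the lower bound on $x$ accounts for the length of the first interval, and the upper bound accounts for the length of the second.

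The count uses the largest execution of each task in the LC mode. Gu and Easwaran suggest postponing the mode-switch further by tracking sums of executions instead~\cite{GE16}. Such a rule need not maintain Equation~\eqref{eq:budget}, and we leave open whether the count can be adapted to it.

\end{document}
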